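# Multidimensional Signaling with a Private Resource Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sender divides limited resources between a cognitive and a non-cognitive signal, and the market observes neither her ability nor her resources. We prove that a D1 equilibrium exists and is unique: it determines the payoff of almost every type and the joint distribution of ability, signals and wages. We assume quasilinear payoffs, smooth single-crossing costs, and a positive density of ability given resources. Resources affect only what is feasible. They may have any compactly supported distribution and be correlated with ability. In equilibrium, senders who buy some non-cognitive signal reveal their ability. Among the others, able senders who exhaust their resources may subsidize less able imitators. A comparison principle shows that a likelihood-ratio shift toward greater resources weakly hurts almost every type. Disclosing whether resources lie below a threshold weakly helps almost every type below it and weakly hurts almost every type above it.

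## 1 Introduction

An employer who sees a short education cannot tell whether the applicant found studying hard or ran out of money. The same doubt arises when a college reads a thin application. In such markets the limit on signaling is as private as the quality being signaled.

Han and Sam (2024) model signaling as a portfolio problem in which a sender splits a budget between a cognitive and a non-cognitive signal. They characterize a unique monotone D1 equilibrium when all senders have the same, commonly known, budget. They also point out that this separates their model from classical portfolio theory, whose subject is how choices vary with wealth. We solve their model when budgets differ and are private.

Private budgets change the problem in two ways. Types are no longer ordered, since an able sender may be unable to afford what a less able one can. And a rich sender may gain by pretending to be poor. The wage for a signal then depends on how many richer senders choose it, which depends on the whole wage schedule. The usual construction, which solves a differential equation upward from the lowest type, is unavailable.

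Our main result (Theorem 3) is that Criterion D1 nevertheless selects exactly one outcome, meaning the payoff of almost every type and the joint distribution of ability, signals and wages. We assume smooth single-crossing costs and a positive conditional density of ability. The distribution of resources needs only compact support. We do not assume monotone strategies, a differentiable wage schedule, or Han and Sam's additional restriction to "reasonable" beliefs.

The equilibrium has a simple form (Theorem 1). Senders who buy any non-cognitive signal are identified and paid their product. All cross-subsidies flow from senders who put everything into the cognitive signal to less able senders who copy them. If resources have no atoms, no signal pair is chosen by a positive mass of senders, although ability may remain hidden.

Uniqueness comes from a comparison principle (Theorem 2), which also ranks different populations. A given type is weakly better off when the population is poorer and abler in the likelihood-ratio sense. It follows that a public label for low resources weakly helps those who receive it and weakly hurts everyone else, whatever their ability.

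### Related Work

Han and Sam (2024) is the closest paper, and we use their payoffs and resource constraint. For ordered types, Cho and Sobel (1990) and Ramey (1996) show how Criterion D1 (Banks and Sobel (1987), Cho and Kreps (1987)) selects the outcome of Riley (1979) in models following Spence (1973). In Cho and Sobel, a bound on the signal can produce a pool at the top. Lemma 3(a) adapts their argument for breaking pools. With private budgets that argument leaves room for cross-subsidies at every budget level, and the work lies in showing that these are uniquely determined.

Quinzii and Rochet (1985) and Engers (1987) study separation with multidimensional types. Esteban and Ray (2006) and Frankel and Kartik (2019) study signals that confound quality with a second characteristic affecting costs. Here the second characteristic affects feasibility, as in evidence games (Hart, Kremer and Perry (2017)) and auctions with private budgets (Che and Gale (1998)). Miquel-Florensa (2010) designs allocation mechanisms when needs and resources are both private.

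Hendel, Shapiro and Willen (2005) show that easier credit lowers the wage of workers without a degree, by removing able people from their pool. That mechanism underlies our comparative statics, which apply to the payoffs of all abilities with a continuum of signals. We know of no earlier existence and uniqueness theorem for D1 equilibrium with a continuum of abilities and a general distribution of private budgets.

Examining the largest gap between two solutions is the standard maximum-principle method (Crandall, Ishii and Lions (1992)). The new ingredient is a weighting of signals (Lemma 5) that controls senders who jump between distant signals. Existence is not automatic in infinite signaling games (Manelli (1996)). Our proof uses logit choice (McKelvey and Palfrey (1995)) and distributional strategies (Milgrom and Weber (1985)).

## 2 The Model

There is a continuum of senders and a competitive market of identical receivers. A sender privately knows her ability $t\in T=[\underline t,\bar t]$, where $\underline t<\bar t$, and her resources $M$. She chooses a cognitive signal $x$ and a non-cognitive signal $y$ from
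$$\mathcal C(M)=\{(x,y)\in\mathbb R_+^2:\ x+y\le M\}.$$
At wage $w$ her payoff is $w-h(y)-c(x,t)$. Her product is $\alpha y+f(x,t)$. Write $b(y)=\alpha y-h(y)$.

**Assumption 1.** $c$ and $f$ are twice continuously differentiable, $f_t>0$, and $c_{xt}<0$.

**Assumption 2.** $h$ is continuous and strictly convex, $h(0)=0$, and $b$ attains its maximum on $\mathbb R_+$ at some $y^\circ\ge0$.

**Assumption 3.** Types have distribution $G(dt,dM)=g(t,M)\,dt\,H(dM)$. Here $H$ is a probability measure with compact support $I\subset\mathbb R_+$, $g$ is Borel, and each $g(\cdot,M)$ is a strictly positive density on $T$.

These assumptions are maintained throughout. They ask for more smoothness than Han and Sam do, but not for concavity of $f-c$. Let $\bar M=\max I$, and for $a\in[0,\bar M]$ let $\lceil a\rceil=\min\{s\in I:s\ge a\}$.

A *strategy* is a distribution $\Gamma$ of $(t,M,x,y)$ with type marginal $G$ and $x+y\le M$. A *belief* is a Borel map $\mu:\mathcal C(\bar M)\to\Delta(T)$. It determines the wage $w(x,y)=\alpha y+\mathbb E_{\mu(x,y)}f(x,t)$ and the payoff
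$$U(t,M)=\sup_{(x,y)\in\mathcal C(M)}\ [w(x,y)-h(y)-c(x,t)],\qquad (t,M)\in T\times I. \tag{1}$$

**Definition 1.** $(\Gamma,\mu)$ is an *equilibrium* if almost every sender attains the supremum in (1), and $\mu$ is a version of the conditional distribution of $t$ given $(x,y)$.

A type that can afford $(x,y)$ gains from it exactly when the wage exceeds $U(t,M)+c(x,t)+h(y)$. Criterion D1 keeps only the types for which this reservation wage is lowest.

**Definition 2.** An equilibrium is a *D1 equilibrium* if every $\mu(x,y)$ is concentrated on the abilities of types that minimize $U(t,M)+c(x,t)$ subject to $M\ge x+y$.

Any type for which $(x,y)$ is optimal is such a minimizer, so the condition holds automatically at almost every chosen pair. Since $U$ is non-decreasing in $M$, the admitted abilities are the minimizers of $U(\cdot,\lceil x+y\rceil)+c(x,\cdot)$.

The results of Section 3 and the corollaries are proved in the text. The other proofs are in the appendix.

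## 3 D1 Equilibrium

We first study payoffs at one resource level, and then link the levels. Put
$$B(a)=\max_{0\le y\le a}b(y)=b(\min\{y^\circ,a\}),\qquad S_M(x,t)=f(x,t)-c(x,t)+B(M-x).$$
Thus $S_M(x,t)$ is the best payoff from $x$ for a sender who is paid her product.

Say that $x$ *supports* $u:T\to\mathbb R$ at $t$ if $t$ minimizes $u+c(x,\cdot)$. For continuous $u$, let $W_u(x)$ be the minimum value, $Z_u(x)$ the set of minimizers, and $\tau_u(x)=\min Z_u(x)$.

**Definition 3.** A function $u$ is *$M$-implementable* if it is supported at every $t$ by some $x\in[0,M]$. It is *$M$-secure* if, in addition,
$$W_u(x)\ge f(x,\tau_u(x))+B(M-x)\qquad\text{for all }x\in[0,M]. \tag{2}$$

Security says that nobody would gain from choosing $x$ and being taken for ability $\tau_u(x)$.

**Lemma 1.**

(a) *If $u(t)=\sup_j[p_j-c(x_j,t)]$ with $p_j$ bounded and $x_j\in[0,M]$, then $u$ is $M$-implementable. Every limit point of the $x_j$ along a maximizing sequence at $t$ supports $u$ at $t$.*

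(b) *Let $u$ be $M$-implementable. If $x$ supports $u$ at $t$ and $x'$ supports it at $t'>t$, then $x\le x'$. The function $u$ is Lipschitz with constant $\max_{[0,M]\times T}|c_t|$. For almost every $t$ the supporting signal $x_u(t)$ is unique, and $u'(t)=-c_t(x_u(t),t)$.*

(c) *Let $u$ be $M$-secure and $x\in[0,M]$. Then $u(\underline t)\ge S_M(x,\underline t)$. Also $u(t)\ge S_M(x,t)$ whenever $u$ is supported at $t$ by some $x_0\le x$ with $x_0<M$.*

(d) *If $M_k\to M$, $u_k\to u$ uniformly, and each $u_k$ is $M_k$-implementable (secure), then $u$ is $M$-implementable (secure). It suffices to check (2) on a dense subset of $[0,M]$.*

**Proof.** For (a), pass to the limit in
$$u(t')\ge[p_j-c(x_j,t)]+c(x_j,t)-c(x_j,t').$$

For (b), the two supporting inequalities give
$$c(x,t)-c(x,t')\le u(t')-u(t)\le c(x',t)-c(x',t').$$
This gives the Lipschitz bound and, as $c_{xt}<0$, the inequality $x\le x'$. The remaining claims follow from the first-order condition at interior points where $u$ is differentiable.

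For (c), if $t\le\tau_u(x)$, then $u(t)+c(x,t)\ge W_u(x)\ge f(x,t)+B(M-x)$. This covers $t=\underline t$ and, by (b), the case $x>x_0$. The case $x=x_0$ follows by continuity.

For (d), limits of supporting signals are supporting. If $x_k\to x$, then $W_{u_k}(x_k)\to W_u(x)$, and every limit point of $\tau_{u_k}(x_k)$ lies in $Z_u(x)$ and so is at least $\tau_u(x)$. Hence (2) passes to the limit. Taking $u_k=u$ gives the last claim. ∎

**Lemma 2.** *Let $u$ be $M$-implementable, $\tilde u$ be $M$-secure, and $\kappa\ge0$. Suppose $u(t)\le S_M(x_u(t),t)$ for almost every $t$ in $O=\{u>\tilde u+\kappa\}$. Then $O$ is empty.*

**Proof.** If $\underline t\in O$, continuity and Lemma 1(c) give $u(\underline t)\le\max_xS_M(x,\underline t)\le\tilde u(\underline t)$, a contradiction. So $u-\tilde u=\kappa$ at the left endpoint of each component of $O$.

Almost everywhere on $O$ we have $S_M(x_u(t),t)>\tilde u(t)$, so $x_u(t)\le x_{\tilde u}(t)$ by Lemma 1(c). By Lemma 1(b), $u-\tilde u$ is non-increasing on each component. It therefore cannot exceed $\kappa$ there. ∎

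Given a payoff function $U$, write $W(x,s)$, $Z(x,s)$ and $\tau(x,s)$ for the objects attached to the *slice* $U(\cdot,s)$. Let $x(t,M)$ be the smallest signal supporting $U(\cdot,M)$ at $t$, and put
$$v(s)=W(s,s),\qquad s\in I.$$
In any equilibrium the slices are implementable, and $w(x,y)-h(y)\le W(x,s)$ whenever $s\ge x+y$. If $(x,y)$ is optimal for $(t,M)$, it remains optimal at any smaller budget that covers it. Hence
$$t\in Z(x,s)\quad\text{and}\quad w(x,y)-h(y)=W(x,s)\qquad\text{for all }s\in I\cap[x+y,M]. \tag{3}$$

A sender's *rent* is her wage minus her product:
$$r=U(t,M)+c(x,t)-f(x,t)-b(y).$$
Bayes' rule gives $\mathbb E[r\mid x,y]=0$. We write $r^+$ and $r^-$ for its positive and negative parts.

**Condition R.** Almost every sender with $r<0$ chooses $(M,0)$.

**Lemma 3.** (a) *Every D1 equilibrium satisfies Condition R.*

(b) *In an equilibrium satisfying Condition R, almost every sender with $r>0$ has $y=0$, $x\in I$, and wage $v(x)$. For every Borel $\phi\ge0$,*
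$$\int\phi(x)\,r^+\,d\Gamma\ \le\ \int\phi(M)\,[f(M,t)-v(M)]^+\,dG, \tag{4}$$
*with equality in a D1 equilibrium.*

In particular, senders with $r>0$ almost surely choose $x$ outside any given $H$-null set.

**Proof.** (a) Let $(x,y)$ be optimal for $(t,M)$, with $x<M$. For small $\varepsilon>0$, the pair $(x+\varepsilon,(y-\varepsilon)^+)$ uses total resources $a\in[x+y,M]$. Put $s=\lceil a\rceil$. By (3) and Lemma 1(b), every ability in $Z(x+\varepsilon,s)$ is at least $t$. Criterion D1 therefore gives
$$U(t,M)\ge f(x+\varepsilon,t)+b((y-\varepsilon)^+)-c(x+\varepsilon,t).$$
Letting $\varepsilon\to0$ yields $r\ge0$.

(b) The measures $r^+d\Gamma$ and $r^-d\Gamma$ have the same image on the signal space. By Condition R this image is concentrated on $I\times\{0\}$. Together with (3), this gives the first claim and $r^-\le[f(M,t)-v(M)]^+$, hence (4).

Under D1 we have $v(M)\ge w(M,0)\ge f(M,\tau(M,M))$. A sender with $f(M,t)>v(M)$ thus has $t>\tau(M,M)$, and she chooses $x=M$ by Lemma 1(b). So $r^-=[f(M,t)-v(M)]^+$ almost surely. ∎

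Security of a slice does not follow directly from D1, because a deviation that leaves resources unused may be attributed to a poorer sender. The next lemma closes this gap. Define
$$\sigma(x,M)=\lceil\min\{M,x+y^\circ\}\rceil,\qquad V(t,M)=\sup_{0\le x\le M}\,[W(x,\sigma(x,M))-c(x,t)].$$

**Lemma 4.** *Let $U:T\times I\to\mathbb R$ be bounded and non-decreasing in $M$, with $M$-implementable slices. Suppose that:*

(i) *$W(x,\sigma)\ge f(x,\tau(x,\sigma))+B(M-x)$ for all $M\in I$ and $x\in[0,M]$, where $\sigma=\sigma(x,M)$;*

(ii) *for almost every type, with $x=x(t,M)$, either $U(t,M)\le S_M(x,t)$, or $x\in I$ and $U(t,M)=v(x)-c(x,t)$.*

*Then, for $H$-almost every $M$, the slice $U(\cdot,M)$ is $M$-secure and equals $V(\cdot,M)$. These hypotheses hold in every D1 equilibrium.*

**Proof.** Fix $M$ and write $u=V(\cdot,M)$. Since $\sigma\le M$, we have $u\le U(\cdot,M)$.

We show that $u$ is secure. Fix $x$, and let $\sigma=\sigma(x,M)$ and $t_1=\tau(x,\sigma)$. For $x'\le x$,
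$$W(x',\sigma(x',M))-c(x',t_1)\le U(t_1,\sigma)=W(x,\sigma)-c(x,t_1).$$
By Lemma 1(a), some $x_1\ge x$ supports $u$ at $t_1$. Hence $\tau_u(x)\le t_1$, directly if $x_1=x$ and by Lemma 1(b) otherwise. Since $W_u(x)\ge W(x,\sigma)$, hypothesis (i) gives (2).

In the second alternative of (ii), $U(t,M)\le u(t)$, because $\sigma(x,M)\ge x$. Lemma 2 with $\kappa=0$ now gives $U(\cdot,M)\le u$ for almost every $M$.

In a D1 equilibrium, (i) follows from Definition 2 at the pair $(x,\min\{y^\circ,M-x\})$. The first alternative of (ii) holds when $r\le0$, and the second when $r>0$, by Lemma 3. ∎

**Theorem 1.** *In every D1 equilibrium, the following hold almost surely.*

(a) *The cognitive signal is $x(t,M)$, which is non-decreasing in $t$.*

(b) *If $r=0$, then $y=\min\{y^\circ,M-x\}$. If $r<0$, then $(x,y)=(M,0)$. If $r>0$, then $y=0$ and $x\in I$.*

(c) *If $y>0$, the belief is concentrated on the sender's true ability.*

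*Moreover, any signal pair chosen with positive probability has the form $(s,0)$, where $s$ is an atom of $H$.*

**Proof.** Part (a) follows from (3) and Lemma 1(b). In (b), the cases $r\ne0$ are Lemma 3. If $r=0$ and $x<M$, Lemmas 4 and 1(c) give $b(y)\ge B(M-x)$, which determines $y$. If $x=M$, then $y=0$.

At almost every pair with $y>0$, the rent is conditionally zero. So $f(x,t)=w(x,y)-\alpha y$ determines $t$, proving (c). By Lemma 3, the rent is also zero at any mass point not of the stated form. Its senders would then share one ability, contrary to Assumption 3. ∎

## 4 Unique D1 Equilibrium

### 4.1 Description of the Unique D1 Equilibrium

Theorem 1 divides senders into three groups. The first is paid its product and chooses the non-cognitive signal efficiently, given what the cognitive signal leaves over. The second spends everything on the cognitive signal and is underpaid. The third copies members of the second, gives up the non-cognitive signal entirely, and is overpaid.

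When $H$ is degenerate, the last two groups form the pool at $(M,0)$ found by Han and Sam. In that case $y=\min\{y^\circ,M-x\}$ for almost everyone, so their monotonicity properties follow from D1 alone. When $H$ is not degenerate, the third group can include senders who leave resources idle in order to look constrained.

### 4.2 Characterization of the Unique D1 Equilibrium

We first give conditions for equilibrium that do not mention beliefs.

**Proposition 1.** *Let $I_1\subset I$ be a Borel set with $H(I_1)=1$, let $U:T\times I_1\to\mathbb R$ be bounded, and let $\Gamma$ be a strategy. Suppose that:*

1. *$U$ is non-decreasing in $M$, and every slice $U(\cdot,M)$ is $M$-secure;*
2. *almost surely, $x$ supports $U(\cdot,M)$ at $t$;*
3. *almost surely, $r>0$ implies $x\in I_1$ and $U(t,M)=v(x)-c(x,t)$;*
4. *$\mathbb E[r\mid x,y]=0$.*

*Then $\Gamma$ is the strategy of a D1 equilibrium whose payoff equals $U$ almost everywhere. Conversely, every D1 equilibrium satisfies 1–4 for some such $I_1$.*

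The next theorem compares two populations $G$ and $\tilde G$, each satisfying Assumption 3. Tildes mark objects belonging to the second.

**Definition 4.** Let $N$ be an interval of resource levels. $\tilde G$ is *poorer and abler than $G$ on $N$* if:

- $G$ has no mass at resource levels below $N$, and $\tilde G$ has none above $N$;
- on $T\times N$, $d\tilde G=\ell\,dG$ for a strictly positive Borel function $\ell$ that is non-decreasing in $t$ and non-increasing in $M$.

**Theorem 2.** *Let $\tilde G$ be poorer and abler than $G$ on $N$. Let $U$ be the payoff of an equilibrium for $G$ satisfying Condition R, and let $\tilde U$ be the payoff of a D1 equilibrium for $\tilde G$. Then $U(\cdot,M)\le\tilde U(\cdot,M)$ for $H$-almost every $M\in N$.*

For the idea, take $G=\tilde G$ and look at the signals where $v-\tilde v$ is positive and nearly largest. Higher wages there reduce what underpaid senders contribute. They also retain the overpaid senders of the second equilibrium. Receivers should therefore make losses in the first equilibrium. The difficulty is that an imitator may switch to a distant signal at which her rent is smaller. Lemma 5 weights the signals so that such switches barely change her weighted rent.

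**Theorem 3.** *Under Assumptions 1–3, a D1 equilibrium exists. Any two D1 equilibria give almost every type the same payoff and the same cognitive signal, and they induce the same joint distribution of $(t,x,y,w)$.*

Senders may be indifferent between imitating and revealing themselves at the same $x$. For this reason $y$ is determined in distribution, and not necessarily type by type.

### 4.3 The Role of the Distribution of Resources

**Corollary 1.**

(a) *Almost every type weakly prefers the D1 equilibrium to any equilibrium satisfying Condition R, including any that reveals ability.*

(b) *Suppose $d\tilde G/dG$ is strictly positive, non-decreasing in $t$ and non-increasing in $M$. Then almost every type's D1 payoff is weakly higher under $\tilde G$.*

(c) *Let $0<H([0,M^*])<1$, and suppose receivers are told whether $M\le M^*$. The D1 payoff weakly rises for almost every type with $M\le M^*$ and weakly falls for almost every type with $M>M^*$.*

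**Proof.** Parts (a) and (b) are Theorem 2 with $N=\mathbb R_+$. For (c), $G(\cdot\mid M\le M^*)$ is poorer and abler than $G$ on $[0,M^*]$, and $G$ is poorer and abler than $G(\cdot\mid M>M^*)$ on $(M^*,\infty)$. In both cases $\ell$ is constant. ∎

Part (c) holds even if the poor are on average much less able than the rich.

We can also say exactly when the privacy of resources matters. Let $U^\circ(\cdot,M)$ be the D1 payoff when $M$ is commonly known and ability has density $g(\cdot,M)$.

**Corollary 2.** *The D1 payoff equals $U^\circ$ almost everywhere if and only if $U^\circ$ is non-decreasing in $M$ on a set of full $H$-measure. This is the case if all the known-resource equilibria reveal ability.*

**Proof.** Necessity follows from (1). For sufficiency, Lemma 4 and Theorem 1 show that each $U^\circ(\cdot,M)$ is secure, that $y=\min\{y^\circ,M-x\}$, and that $r\ne0$ only at $(M,0)$. Also $\mathbb E[r\mid M]=0$. So the combined strategy satisfies the conditions of Proposition 1.

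If ability is revealed and $M<M'$, then $U^\circ(t,M)=S_M(x,t)\le S_{M'}(x,t)$ at the chosen $x$, for almost every $t$. Lemma 2, applied at $M'$, gives $U^\circ(\cdot,M)\le U^\circ(\cdot,M')$. ∎

In the following examples $f(x,t)=t$, and $t$ is uniform on $[0,1]$ and independent of $M$. Both are verified by Proposition 1.

**Example 1.** Let $c=x(2-t)$ and $b(y)=y-3y^2$, and let $M\in\{0,1\}$ be equally likely. Rich senders with $t<1/3$ join the poor at $(0,0)$, where the wage is $5/12$. The other rich senders choose $x=\log\frac5{6-3t}$ and $y=1/6$, and are identified. Disclosing $M$ raises the payoff of the poor from $5/12$ to $1/2$. It lowers that of the least able rich sender from $5/12$ to $1/12$.

**Example 2.** Let $c=x(3/2-t)$, $y^\circ=0$, and $1-H(M)=e^{-M/(1-M)}/(1-M)$ on $[0,1)$. Then $x=\min\{t,M\}$ and $v(x)=(3x-x^2)/2$. At signal $x$, unconstrained senders receive rents with density $(1-H(x))\,x(1-x)/2$. Constrained senders contribute the net amount $H'(x)(1-x)^3/2$, which is the same number. No signal has positive mass, yet almost no sender's ability is revealed.

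## 5 Conclusion

Criterion D1 remains decisive when the resource constraint is private. The selected equilibrium need not separate abilities, but ability is hidden only among senders who buy no non-cognitive signal. Payoffs move monotonically with likelihood-ratio shifts of the population.

Resources in this model affect only what a sender can afford. The results do not cover resources that also enter productivity or signaling costs. Within the model, uniqueness gives an unambiguous outcome with which to evaluate policies that cap, redistribute or disclose resources.

## Appendix

Fix $\gamma>0$ with $c_{xt}\le-\gamma$ on the compact range of signals and abilities under consideration.

### Proof of Proposition 1

Necessity follows from (3) and Lemmas 3 and 4. We prove sufficiency.

**Step 1: extending $U$.** By conditions 1 and 2 and Lemma 1(c), $x<M$ implies $r\ge B(M-x)-b(y)\ge0$. So $r<0$ only at $(M,0)$, and $r=0$ implies $y=\min\{y^\circ,M-x\}$. By condition 4, as in Lemma 3, senders with $r>0$ have $y=0$ and avoid any given $H$-null set. Conditions 2–4 are therefore unaffected by changing $U$ on an $H$-null set of slices.

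At each $s\in I$ that is not an atom of $H$, define $U(\cdot,s)$ anew as a limit of slices in $I_1$. Take the left limit if $I$ accumulates at $s$ from the left, and the right limit otherwise. This is possible because $I_1$ is dense in $I$ and isolated points of $I$ are atoms.

By monotonicity and the common Lipschitz constant, these limits are uniform in $t$, and only countably many slices in $I_1$ change. None of them is at an atom. The new $U$ is non-decreasing on $I$, and all its slices are secure by Lemma 1(d).

**Step 2: chosen pairs.** We claim that, almost surely,
$$U(t,M)+c(x,t)=W(x,\lceil x+y\rceil). \tag{A1}$$
For $r\ne0$ this follows from conditions 2 and 3.

For $r=0$ we have $\lceil x+y\rceil=\sigma(x,M)$. Since $B(\sigma(x,M)-x)=B(M-x)$, security gives hypothesis (i) of Lemma 4. Conditions 2 and 3 give (ii). Hence $U(\cdot,M)=V(\cdot,M)$ for almost every $M$.

Fix such an $M$. The function $x'\mapsto W(x',\sigma(x',M))$ becomes non-decreasing after adding $x'\max|c_x|$, so it has only countably many discontinuities. At each $x'$, at most one ability has zero rent, namely the solution of $f(x',t)=W(x',M)-B(M-x')$. So for almost every sender with $r=0$, the signal $x$ is a continuity point and is the unique supporting signal. By Lemma 1(a), maximizing sequences in the definition of $V(t,M)$ converge to $x$. This proves (A1).

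Since $U$ is non-decreasing in $M$, (A1) also gives $t\in Z(x,\lceil x+y\rceil)$.

**Step 3: beliefs.** With $s=\lceil x+y\rceil$ and $\bar\tau(x,s)=\max Z(x,s)$, put
$$p(x,y)=\min\{W(x,s),\ f(x,\bar\tau(x,s))+b(y)\}.$$
By Step 2 and condition 4, there is a Borel set of pairs of full measure on which the conditional law of $t$ is carried by $Z(x,s)$ and yields $w-h=W(x,s)$. On that set $w-h=p$, and we let $\mu$ be the conditional law.

At every pair, security gives
$$f(x,\tau(x,s))\le p(x,y)-b(y)\le f(x,\bar\tau(x,s)).$$
At the remaining pairs, let $\mu$ be the mixture of $\tau(x,s)$ and $\bar\tau(x,s)$ for which $w-h=p$.

**Step 4: payoffs.** Let $\hat U$ be the payoff (1) generated by $\mu$. Then $\hat U\le U$, and by (A1) almost every sender obtains $U$. So $(\Gamma,\mu)$ is an equilibrium, and $\hat U=U$ on a set $I_2$ of slices of full $H$-measure. To verify Definition 2, it remains to show equality on every slice.

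Atoms belong to $I_2$. If $U(\cdot,M)$ was defined as a left limit, equality follows from monotonicity of $\hat U$.

If it was defined as a right limit, fix $t$ and take $M_k\downarrow M$ in $I_2$. Choose $(x_k,y_k)\in\mathcal C(M_k)$ with $p(x_k,y_k)-c(x_k,t)\to U(t,M)$, and pass to a subsequence converging to $(x,y)$. If infinitely many of these pairs lie in $\mathcal C(M)$, we are done. Otherwise $x+y=M$ and $U(\cdot,\lceil x_k+y_k\rceil)\to U(\cdot,M)$ uniformly. The corresponding values of $W$ converge, and limit points of $\bar\tau$ lie in $Z(x,M)$. Hence $p(x,y)\ge\limsup p(x_k,y_k)$, and again $\hat U(t,M)\ge U(t,M)$. ∎

### Proof of Theorem 2

We first construct the weights.

**Lemma 5.** *Let $v:I\to\mathbb R$ be bounded and Borel, and let $\lambda:\mathbb R\to\mathbb R$ be twice continuously differentiable. For $s\in I$ put*
$$L_s(t)=v(s)-c(s,t),\qquad A_s(t)=\sup\{L_x(t):x\in I,\ x\le s\}.$$
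*There are a bounded Borel function $\Phi$ on $I$ and a constant $K$ with the following property. If $\rho>0$, $s\le s'$, and $\min\{L_s(t),L_{s'}(t)\}\ge A_{s'}(t)-\rho$, then*
$$\big|\Phi(s)+\lambda(v(s)-f(s,t))-\Phi(s')-\lambda(v(s')-f(s',t))\big|\le K\rho .$$

**Proof.** For $u$ among the functions $L_s$ and $A_s$, define
$$J_a^{a'}(u)=-\int_a^{a'}\lambda'\big(u(q)+c(x_u(q),q)-f(x_u(q),q)\big)\,f_t(x_u(q),q)\,dq .$$
The integrand is Lipschitz in $(x_u(q),u(q))$, uniformly on the relevant bounded range. By Lemma 1(b), $\gamma|x_u-x_{\hat u}|\le|(u-\hat u)'|$ almost everywhere. So there is a constant $K_0$ such that
$$u-\hat u\text{ monotone with values in }[0,\rho]\text{ on }[a,a']\ \Longrightarrow\ |J_a^{a'}(u)-J_a^{a'}(\hat u)|\le K_0\rho. \tag{A2}$$

We use two monotonicity facts. First, $A_s-L_s$ is nonnegative and non-increasing, because $x_{A_s}\le s$. Second, for $s<s'$, the difference $A_{s'}-A_s$ is nonnegative and non-decreasing. Indeed, it equals $(A'-A_s)^+$, where $A'=\sup\{L_x:x\in I\cap(s,s']\}$, and $x_{A'}\ge s\ge x_{A_s}$ almost everywhere.

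Set
$$\Phi(s)=J_{\underline t}^{\bar t}(A_s)-\lambda(v(s)-f(s,\bar t)).$$
By (A2) and the second fact, the first term is a Lipschitz function of the monotone quantity $A_s(\bar t)$. So $\Phi$ is bounded and Borel.

Since $x_{L_s}=s$, direct integration gives
$$J_t^{\bar t}(L_s)=\lambda(v(s)-f(s,\bar t))-\lambda(v(s)-f(s,t)).$$
Therefore
$$\Phi(s)+\lambda(v(s)-f(s,t))=J_{\underline t}^{t}(A_s)+\big[J_t^{\bar t}(A_s)-J_t^{\bar t}(L_s)\big],$$
and likewise for $s'$.

Under the hypothesis, each of $A_s-L_s$, $A_{s'}-L_{s'}$ and $A_{s'}-A_s$ is at most $\rho$ at $t$. By the first fact and (A2), both brackets are at most $K_0\rho$ in absolute value. By the second fact and (A2), $|J_{\underline t}^t(A_s)-J_{\underline t}^t(A_{s'})|\le K_0\rho$. Take $K=3K_0$. ∎

**Proof of Theorem 2.** We may assume $H(N)>0$. The measures $H$ and $\tilde H$ are equivalent on $N$, so $I_0=N\cap I\cap\tilde I$ has full measure in $N$ under both. On $T\times I_0$ let $\Delta=U-\tilde U$. Suppose, for a contradiction, that
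$$\delta:=\operatorname*{ess\,sup}_{M\in I_0}\ \max_t\Delta(t,M)>0 .$$
For $0<\rho<\delta/4$, put
$$d=v-\tilde v,\qquad D_\rho=\{s\in I_0:\ d(s)>\delta-\rho\}.$$

Let $Q$ be the measure obtained by drawing a type from $G$ restricted to $T\times I_0$, and then drawing $(x,y)$ and $(\tilde x,\tilde y)$ independently from the two strategies given that type. Statements about senders below hold $Q$-almost surely. In particular, $\Delta(\cdot,M)\le\delta$, and $\tilde U(\cdot,M)$ is secure by Lemma 4.

If $r>0$, then $x\in I_0$, because $x\le M$, $x$ avoids $H$-null sets, and $H$ has no mass below $N$. Lemma 3 gives $U(t,M)=v(x)-c(x,t)$, while $\tilde U(t,M)\ge\tilde U(t,x)\ge\tilde v(x)-c(x,t)$. This and the symmetric argument give
$$r>0\ \Rightarrow\ \Delta(t,M)\le d(x),\qquad\qquad \tilde r>0,\ \tilde x\in I_0\ \Rightarrow\ \Delta(t,M)\ge d(\tilde x). \tag{A3}$$

**Step 1: for every $\rho$, the set $\{M\in D_\rho,\ f(M,t)>v(M)\}$ has positive $G$-measure.**

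Otherwise (4) shows that senders with $r>0$ have $x\notin D_\rho$, and hence $\Delta\le\delta-\rho$ by (A3). So senders with $\Delta>\delta-\rho$ have $r\le0$, and therefore $U(t,M)\le S_M(x,t)$. Lemma 2 with $\kappa=\delta-\rho$ gives $\Delta\le\delta-\rho$ on almost every slice. This contradicts the definition of $\delta$.

Call a sender *marked* if $\tilde r>0$ and $\tilde x\in D_\rho$. By (A3), a marked sender has $\Delta(t,M)>\delta-\rho$.

**Step 2: for small $\rho$, marked senders have $r\ge\delta/2$.**

Suppose a marked sender has $r<\delta/2$. Then
$$S_M(x,t)\ge U(t,M)-r>\tilde U(t,M)+\delta/4 .$$
By uniform continuity there is $\eta>0$, independent of the sender and of $\rho$, such that
$$S_M(x',t')>\tilde U(t',M)\quad\text{for all }x'\in[0,M],\ t'\in T\text{ with }|x'-x|\le\eta,\ |t'-t|\le\eta. \tag{A4}$$

We have $\tilde U(t,M)\ge S_M(M,t)$. This follows from Lemma 1(c) if $\tilde x<M$, and from $\tilde r>0$ if $\tilde x=M$. So (A4) forces $x+\eta<M$. By Lemma 1(c) at $\underline t$, it also forces $t-\eta>\underline t$.

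Let $t'\in[t-\eta,t)$. By (A4) and Lemma 1(c), every signal supporting $\tilde U(\cdot,M)$ at $t'$ is at least $x+\eta$. By Lemma 1(b), every signal supporting $U(\cdot,M)$ at $t'$ is at most $x$. Hence $\partial_t\Delta\le-\gamma\eta$ almost everywhere on this interval, and
$$\Delta(t-\eta,M)>\delta-\rho+\gamma\eta^2 .$$
This is impossible when $\rho<\gamma\eta^2$.

For such $\rho$, a marked sender has $r>0$. Then (A3) gives $d(x)\ge d(\tilde x)$, so $x\in D_\rho$.

**Step 3: weighted rents.**

Apply Lemma 5 to $v$, with a function $\lambda$ equal to $\log$ on $[\delta/2,\infty)$. Neither $\Phi$ nor $K$ depends on $\rho$. For a marked sender,
$$A_{\max\{x,\tilde x\}}(t)\le U(t,M)=L_x(t),\qquad L_{\tilde x}(t)=\tilde U(t,M)+d(\tilde x)>U(t,M)-\rho .$$
So the lemma applies to $x$ and $\tilde x$. Moreover,
$$v(x)-f(x,t)=r\ge\delta/2,\qquad v(\tilde x)-f(\tilde x,t)=\tilde r+d(\tilde x)\ge\tilde r+\delta/2 .$$
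It follows that
$$e^{\Phi(x)}\,r\ \ge\ e^{-K\rho}\,e^{\Phi(\tilde x)}\,(\tilde r+\delta/2).$$

Let $R>0$ bound $\tilde r$. Fix $\rho$ small enough for Step 2 and such that $e^{K\rho}\le1+\delta/(2R)$. The right side is then at least $e^{\Phi(\tilde x)}\tilde r$. Let $\phi=e^{\Phi}$ on $D_\rho$ and $\phi=0$ elsewhere. We obtain
$$\phi(x)\,r^+\ \ge\ \phi(\tilde x)\,\tilde r^+ \tag{A5}$$
for almost every sender, since the right side vanishes for unmarked senders.

**Step 4: adding up.**

For $s\in I_0$, let $t_s=\max\{t:f(s,t)\le\tilde v(s)\}$ and $k(s)=\ell(t_s,s)$. The maximum exists because $\tilde v(s)\ge\tilde w(s,0)\ge f(s,\underline t)$.

In the second equilibrium, almost every sender with $\tilde r>0$ and $\tilde x=s\in I_0$ has $t\le t_s$, $M\ge s$ and $M\in I_0$. For her, $\ell(t,M)\le k(s)$. On the other hand, $f(s,t)>\tilde v(s)$ implies $\ell(t,s)\ge k(s)$. Using equality in (4) for the second equilibrium,
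$$
\begin{aligned}
\int\phi(\tilde x)\,\tilde r^+dQ
&\ge\int\frac{\phi}{k}(\tilde x)\,\tilde r^+d\tilde\Gamma\\
&=\int\frac{\phi}{k}(M)\,[f(M,t)-\tilde v(M)]^+d\tilde G\\
&\ge\int\phi(M)\,[f(M,t)-\tilde v(M)]^+dG .
\end{aligned}
$$
Combining this with (A5), and with (4) for the first equilibrium, gives
$$\int\phi(M)\,[f(M,t)-v(M)]^+dG\ \ge\ \int\phi(M)\,[f(M,t)-\tilde v(M)]^+dG .$$
But $v>\tilde v$ on $D_\rho$. So the left integrand is nowhere larger than the right, and by Step 1 it is strictly smaller on a set of positive measure. Both are bounded, so this is a contradiction. ∎

### Proof of Theorem 3

**Existence.** We use an auxiliary game in which a sender chooses $x$ and certifies a lower bound $s$ on her resources. Its limit will satisfy the conditions of Proposition 1.

*Step 1: finite approximations.* Choose increasing finite sets $X_n\subset[0,\bar M]$ and $I_n\subset I$, each with at most $n$ points, with $X_1=\{0\}$ and $I_1=\{\min I\}$. Let $X_\infty=\bigcup X_n$ be dense in $[0,\bar M]$. Let $I_\infty=\bigcup I_n$ be dense in $I$ and contain all atoms of $H$. Put
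$$\Sigma_n=\{(x,s)\in X_n\times I_n:x\le s\},\qquad G_n=\left(1-\tfrac1n\right)G+\tfrac1n\,\mathrm{Uniform}(T\times I_n).$$

Given $p\in\mathbb R^{\Sigma_n}$, let type $(t,M)$ choose each $(x,s)\in\Sigma_n$ with $s\le M$ with probability $\exp\big(n[p(x,s)-c(x,t)-U_n(t,M)]\big)$, where
$$U_n(t,M)=\frac1n\log\sum_{(x,s)\in\Sigma_n,\ s\le M}e^{n[p(x,s)-c(x,t)]}.$$
Under $G_n$, every pair has positive probability. The map taking $p$ to $B(s-x)+\mathbb E[f(x,t)\mid x,s]$ is continuous, and its values are bounded uniformly in $n$. By Brouwer's theorem it has a fixed point $p_n$, which we use from now on.

The function $U_n$ exceeds the best available payoff by at most $2\log n/n$. It exceeds the expected payoff by the entropy of the choice divided by $n$, which is also at most $2\log n/n$.

The $U_n$ are uniformly bounded, non-decreasing in $M$, and uniformly Lipschitz in $t$. By Helly's theorem, along a subsequence $U_n(\cdot,M)\to U(\cdot,M)$ uniformly in $t$, for each $M\in I$. The limit is non-decreasing in $M$, and its slices are implementable by Lemma 1(a) and (d).

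*Step 2: security.* Fix $s\in I_\infty$ and $x\in X_\infty\cap[0,s]$, and abbreviate $W=W(x,s)$ and $\tau=\tau(x,s)$. The posterior given $(x,s)$ has a $G_n$-density proportional to
$$\mathbf 1\{M\ge s\}\,e^{-n[U_n(t,M)+c(x,t)]}.$$
Given $\varepsilon>0$, there is $\eta>0$ such that the following hold for large $n$:

- $U_n(t,M)+c(x,t)\ge W+2\eta$ whenever $t\le\tau-\varepsilon$ and $M\ge s$;
- $U_n(t,s)+c(x,t)\le W+\eta$ on a fixed neighborhood of $\tau$ in $T$.

That neighborhood, taken at $M=s$, has $G_n$-mass at least a positive constant times $n^{-2}$. So the posterior probability of $t\le\tau-\varepsilon$ is $O(n^2e^{-n\eta})$. Hence $\liminf p_n(x,s)\ge f(x,\tau)+B(s-x)$.

Also $p_n(x,s)\le U_n(t,s)+c(x,t)$ for every $t$, so $\limsup p_n(x,s)\le W$. This proves (2) at $(x,s)$.

By Lemma 1(d), the slice $U(\cdot,s)$ is secure for all $s\in I_\infty$, and also at every continuity point of $s\mapsto U(\cdot,s)$. Let $I_1$ consist of these points. Its complement in $I$ is countable and contains no atom, so $H(I_1)=1$.

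*Step 3: the limit strategy.* Let $\Gamma_n$ be the law of $(t,M,x,s,P)$, with $P=p_n(x,s)$, when types are drawn from $G$. Pass to a weak limit. The type marginal is $G$ throughout, so $U$ and its sections can be approximated in $L^1(G)$ by continuous functions, with errors uniform in $n$. Therefore the relations
$$\int|P-c(x,t)-U(t,M)|\,d\Gamma_n\to0,\qquad\int[P-c(x,t')-U(t',M)]^+d\Gamma_n\to0\quad(t'\in T)$$
pass to the limit. Using a countable dense set of $t'$, we find that almost surely $P=U(t,M)+c(x,t)$ and $x$ supports $U(\cdot,M)$ at $t$. Also $x\le s\le M$.

Set $y=\min\{y^\circ,s-x\}$. This defines a strategy, whose rent is $r=P-B(s-x)-f(x,t)$. For continuous $\psi$, the fixed-point property gives $\int\psi(x,s,P)\,[P-B(s-x)-f(x,t)]\,d\Gamma_n=O(1/n)$. So in the limit $\mathbb E[r\mid x,s,P]=0$. Conditions 1, 2 and 4 of Proposition 1 follow.

By Lemma 1(c), $r<0$ requires $x=s=M$. Thus $r^-$ is carried by the set $\{x=s\in I_1,\ P=v(x)\}$. Since $\mathbb E[r\mid x,s,P]=0$, so is $r^+$. This is condition 3, and a D1 equilibrium exists.

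**Uniqueness.** Take two D1 equilibria. By Lemma 3(a), Theorem 2 applies in both directions with $\ell=1$. So the payoffs agree on the slices in a Borel set $I_1$ of full $H$-measure. By Theorem 1(a), the cognitive signals $x=x(t,M)$ agree almost everywhere.

Let $\mathcal A$ be the set of types with
$$M\in I_1,\qquad x\in I_1,\qquad B(M-x)>0,\qquad U(t,M)=v(x)-c(x,t)=S_M(x,t).$$
Outside $\mathcal A$, the type almost surely determines $y$. Indeed, if $U(t,M)\ne S_M(x,t)$, then $r\ne0$ and $y=0$ by Theorem 1(b). If $U(t,M)=S_M(x,t)$, then $r\ge0$, and $r>0$ would put the type in $\mathcal A$. So $r=0$ and $y=\min\{y^\circ,M-x\}$.

A type in $\mathcal A$ chooses either $y=0$, with rent $\beta=B(M-x)>0$, or $y^*=\min\{y^\circ,M-x\}$, with zero rent.

We claim that, apart from a null set, $x$ determines $t$ on $\mathcal A$. Suppose $(t,M)$ and $(t',M')$ in $\mathcal A$ share $x$, with $t<t'$. Then $x<\min\{M,M'\}$, and $x$ maximizes both $v-c(\cdot,t)$ and $v-c(\cdot,t')$ on $I_1\cap[0,\min\{M,M'\}]$. By single crossing, $x$ is a strict local maximizer of $v-c(\cdot,q)$ on $I_1$, for a rational $q\in(t,t')$.

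A function has only countably many strict local maximizers, so there are only countably many such $x$. For each of them and each $M$, the equation $v(x)=f(x,t)+B(M-x)$ admits at most one $t$. The types concerned are therefore null, which proves the claim.

Consequently $t$, the rent $\beta=v(x)-f(x,t)$, and $y^*$ (the solution of $b(y)=\beta$ in $[0,y^\circ]$) are functions of $x$ almost everywhere on $\mathcal A$.

By equality in (4), the image of $r^+d\Gamma$ under $x$ is the same in both equilibria. So is the part of it contributed by types outside $\mathcal A$. Subtracting that part and dividing by $\beta$ shows that the image of $\Gamma$ restricted to $\mathcal A\cap\{y=0\}$ under $x$ is the same in both. The same then holds for $\mathcal A\cap\{y=y^*\}$.

Hence the laws of $(t,x,y)$ coincide. Since $w=\alpha y+\mathbb E[f(x,t)\mid x,y]$ almost surely, so do the laws of $(t,x,y,w)$. ∎
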